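# Misled by the Critics: Examples of Permanent Mode Collapse under Decaying Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust the Critics (TTC) moves a source distribution towards a target by gradient steps on Wasserstein-1 Kantorovich potentials. It is known to approach the target geometrically until the step size reaches the shortest transport length. We show that letting the steps decay does not turn this into a convergence theorem, even when every critic is exact.

For each $R\ge2$ and each dimension $d\ge C_0\log R$, we construct a single compactly supported target, consisting of a Cantor measure and an atom, with the following property. For every non-increasing schedule in $(0,1]$ which drops by at most a factor $R$ per step, there is a source from which TTC never approaches the atom. If the steps tend to zero, TTC converges to the wrong distribution. The same holds for the adaptive steps $\theta_nW_1$ when $\theta_n$ is small and decays in the same manner. These sources depend on the schedule and may be singular.

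For sources with smooth densities, in dimension $d\ge6$, we prove two lower bounds. No deterministic continuous rule with positive, suitably bounded steps guarantees a fixed relative improvement within any fixed number of steps. Further, every schedule in $(0,1]$ is arbitrarily slow on some pair with Gaussian tails.

## 1. Introduction

A Wasserstein GAN [3] compares a generated distribution $\mu$ with a target $\nu$ through the formula

$$W_1(\mu,\nu)=\sup_{u\in 1\text{-Lip}}\int u\,d\mu-\int u\,d\nu .$$

A maximizer is called a Kantorovich potential, or an exact critic. Milne, Bilocq and Nachman [1] proposed to discard the generator and move the data directly. Their algorithm, Trust the Critics, is

$$\mu_{n+1}=(I-\eta_n\nabla u_n)_\#\mu_n, \tag{1}$$

where $u_n$ is a potential for $(\mu_n,\nu)$ and $\eta_n=\theta W_1(\mu_n,\nu)$. For sources with densities they prove that $W_1(\mu_n,\nu)=(1-\theta)^nW_1(\mu_0,\nu)$, as long as the steps are shorter than the minimal transport length.

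Beyond that point some particles overshoot their targets. It is natural to regard this as a discretization error, since a step of size $\eta$ overshoots by at most $\eta$. One would then expect convergence from steps with $\eta_n\to0$ and $\sum\eta_n=\infty$, and a global rate from a sufficiently careful adaptive rule. We show that both expectations are false in general.

Our contributions are the following.

1. In all sufficiently high dimensions, we construct one target which defeats every non-increasing schedule in $(0,1]$ whose consecutive ratios obey a prescribed bound. From a suitable, possibly singular, source, a mode of mass $1/26$ is never approached (Theorem 1).
2. For $d\ge6$, we show that no continuous rule with positive bounded steps has a uniform convergence rate. This holds for smooth sources and finite datasets in a fixed ball, even if the rule sees the target and all previous iterates (Theorem 2).
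3. We deduce that every schedule in $(0,1]$ can be arbitrarily slow on a single pair with a smooth source and Gaussian tails (Corollary 1).
4. We show that an overshooting step can be reversed exactly using a coupling which *maximizes* the transport cost (Lemma 2). This allows trajectories to be built backwards in time.

Section 2 reviews earlier work, and Section 3 describes the mechanism behind the examples. Section 4 states the results, and Section 5 discusses their limitations. All proofs are in Appendix A.

## 2. Related work

The closest results are those of [1] and its sequel [2]. Proposition 7 of [2] shows that one step decreases $W_1$ if the source has a density and more than half of its mass has to travel at least the step length. Neither paper determines the long-time behaviour of (1).

Constant steps on critics were used earlier by Nitanda and Suzuki [4]. They prove an $O(1/n)$ rate to stationarity under a smoothness assumption on the loss, which the exact $W_1$ loss does not satisfy. Malik and Huang [5] view (1) as an Euler scheme and show that, when the iterates have densities, its interpolations have subsequential limits as the step tends to zero. That result does not assert convergence to the target.

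Negative results are known for other losses. Xu and Li [6] show that forward Euler for the Kullback–Leibler flow can fail through loss of regularity. Vauthier, Korba and Mérigot [7] study spurious critical points of the sliced Wasserstein distance. Daniilidis and Drusvyatskiy [8] and Ríos-Zertuche [9] construct Lipschitz functions on which subgradient methods with vanishing steps misbehave. In those two papers the objective is designed for the purpose. Here it must be the distance to a target, so each direction of motion has to be certified by an optimal transport problem.

We borrow three general devices. Constructing an orbit backwards from its itinerary is standard in symbolic dynamics. Cycling geometric scales through finitely many coordinates comes from Assouad's embedding theorem [10]. Mixing hard instances to obtain arbitrarily slow convergence is familiar from statistics [11].

## 3. How exact critics can waste their progress

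This section is informal and is not used in the proofs.

A particle lying very near its assigned target point contributes almost nothing to $W_1$. Nevertheless it takes a full step, in a direction determined by its tiny offset. If it lands very near another target point, the next critic can reassign it there. Thus a distribution which looks almost correct can carry a large current at almost no cost.

In Theorem 1 the target has a distant atom $Z$, and at every step the right amount of mass moves straight towards it. This mass then lands beside the Cantor part of the target and is reassigned. During the same step, the current throws another group of particles one step length backwards. That group is the next to be assigned to $Z$. The critic is always right, but no particle makes lasting progress.

The difficulty is to sustain this forever on a fixed target while the steps shrink. The target must contain nearly every distance at every scale. It must also have holes at every scale, through which the transport rays to $Z$ can pass without disturbing the current.

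## 4. Lower bounds for TTC

### 4.1 Background on $L^1$ optimal transport

A *run* of TTC is a sequence satisfying (1) in which each $u_n$ is a Kantorovich potential that is differentiable $\mu_n$-almost everywhere. Differentiability is automatic when $\mu_n$ has a density. In particular, our examples do not exploit the convention in [1] that a particle stays put where the gradient fails to exist.

We use two standard facts about optimal transport with a continuous cost on compact spaces [12, Theorems 5.10 and 5.20]. The dual problem has continuous solutions, which can be taken to be $c$-transforms of each other. Also, weak limits of optimal plans are optimal.

The first lemma is the usual $c$-transform certificate of optimality.

**Lemma 1.** *Let $\mu,\nu$ be compactly supported, let $\psi$ be continuous on $Y=\operatorname{spt}\nu$, and set*

$$u(x)=\min_{y\in Y}\ \psi(y)+|x-y|. \tag{2}$$

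*Suppose that a coupling of $\mu$ and $\nu$ is concentrated on pairs $(x,y)$ such that $y$ is a minimizer in (2), and all minimizers lie on one open half-line $x+(0,\infty)p(x)$, where $|p(x)|=1$.*

*Then the coupling is optimal, $u$ is a Kantorovich potential, and $\nabla u=-p$ holds $\mu$-almost everywhere. Every potential which is differentiable $\mu$-almost everywhere gives the same TTC step.*

To reverse a step, define

$$X_\eta(x',y)=x'+\eta\,\frac{y-x'}{|y-x'|}.$$

If $0<|x'-y|<\eta$, a step of length $\eta$ from $X_\eta(x',y)$ towards $y$ overshoots $y$ and ends at $x'$.

**Lemma 2.** *Let $\alpha,\beta$ be compactly supported measures of equal mass, and put $Q=\operatorname{spt}\beta$. Suppose that all distances between $\operatorname{spt}\alpha$ and $Q$ lie in a closed interval of length $\varepsilon$ contained in $(0,\eta)$. Let $\pi$ maximize $\int|x'-y|\,d\pi$ among couplings of $\alpha$ and $\beta$.*

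*Then there is a continuous function $\psi_Q$ on $Q$, of oscillation at most $\varepsilon$, with the following property. For $(x',y)\in\operatorname{spt}\pi$ and $x=X_\eta(x',y)$, the point $y$ minimizes $\psi_Q+|x-\cdot|$ over $Q$, and every minimizer lies on the segment $(x,x']$.*

### 4.2 Permanent mode collapse

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for $R\ge2$ and $d\ge C_0\log R$. There are a probability measure $\kappa$ on a Cantor set in $B(0,2)\subset\mathbb R^d$, a unit vector $e$, and a number $L_0$ such that, for each $L\ge L_0$, the target*

$$\nu=\tfrac{25}{26}\,\kappa+\tfrac1{26}\,\delta_{Le}$$

*has the property below.*

*Let $0<\tau_0\le1$ and $\tau_n/R\le\tau_{n+1}\le\tau_n$ for all $n$. Use either of the rules*

$$\eta_n=\tau_n,\qquad\text{or}\qquad \eta_n=\theta_nW_1(\mu_n,\nu)\ \text{ with }\ \theta_n=26\tau_n/L. \tag{3}$$

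*Then there is a source $\mu_0$ from which TTC has exactly one infinite run $(\mu_n)$, and for every $n$,*

$$\operatorname{spt}\mu_n\subset B(0,4),\qquad W_1(\mu_n,\kappa)\le\tau_n,\qquad \Big|W_1(\mu_n,\nu)-\frac L{26}\Big|\le2 .$$

*In particular, if $\tau_n\to0$ then $\mu_n\to\kappa\ne\nu$.*

Taking $R=2$ covers constant steps in $(0,1]$ and all the schedules $(n+1)^{-\alpha}$ with $0<\alpha\le1$, with one target. Thus the Robbins–Monro conditions $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$ do not imply convergence to $\nu$. Taking $L$ large makes the total relative improvement as small as desired.

### 4.3 Smooth sources and general rules

Let $\Omega$ be the closed ball of radius $5$ about the origin. A *continuous rule* chooses

$$\eta_n=F_n(\mu_0,\dots,\mu_n,\nu),$$

where $F_n:\mathcal P(\Omega)^{n+2}\to[0,\infty)$ is continuous for $W_1$. We require that $0<F_n\le1$ whenever $0<W_1(\mu_k,\nu)\le1$ for all $k\le n$. This includes every schedule in $(0,1]$, monotone or not, and every rule $\theta_nW_1(\mu_n,\nu)$ with $\theta_n\in(0,1]$.

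**Theorem 2.** *Let $d\ge6$. For every continuous rule, every $N\ge1$ and every $\varepsilon>0$, there are a source with a $C^\infty$ density and a finitely supported target such that the first $N$ steps of TTC are uniquely determined, all the measures are supported in $\Omega$, and*

$$\big|W_1(\mu_n,\nu)-\tfrac16\big|\le\varepsilon\qquad(0\le n\le N).$$

The sources here satisfy the density hypothesis of [1]. Their minimal transport lengths are positive but tiny, so the initial geometric phase of [1, Theorem 2] is empty. Theorem 2 shows that no continuous rule can replace that phase by a guarantee depending only on $n$, the dimension, the domain and the initial distance.

**Corollary 1.** *Let $d\ge6$, let $(\eta_n)$ be any schedule in $(0,1]$, and let $\varepsilon_n\to0$. There are a source with a $C^\infty$ density and a discrete target, both with Gaussian tails, such that every run satisfies $W_1(\mu_n,\nu)\ge\varepsilon_n$ for all large $n$.*

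## 5. Discussion and conclusion

### 5.1 Discussion of limitations

These are worst-case results about exact critics. The sources are finely tuned to the steps, and we make no claim about typical initializations, random step sizes or trained networks.

In Theorem 1 the constant $C_0$ is large, the adaptive rule must start with a small $\theta_0$, and we do not show that the source has a density. In Theorem 2 the source is smooth, but the pair depends on the rule and on the horizon. Corollary 1 uses a single pair, at the price of unbounded support. We leave open whether permanent collapse under vanishing, non-summable steps can occur from a source with a density.

### 5.2 Conclusion

Overshooting in TTC can cancel all the progress of exact critics, indefinitely and with step sizes tending to zero. A convergence theorem covering the usual decaying schedules must therefore restrict the source or the target. A uniform rate for a continuous rule requires more than smoothness of the source.

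## References

[1] T. Milne, É. Bilocq, A. Nachman. Trust the Critics: Generatorless and multipurpose WGANs with initial convergence guarantees. arXiv:2111.15099.

[2] T. Milne, É. Bilocq, A. Nachman. A new method for determining Wasserstein 1 optimal transport maps from Kantorovich potentials, with deep learning applications. arXiv:2211.00820.

[3] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. ICML, 2017.

[4] A. Nitanda, T. Suzuki. Gradient layer: Enhancing the convergence of adversarial training for generative models. AISTATS, 2018.

[5] Z. Malik, Y.-J. Huang. A differential equation approach for Wasserstein GANs and beyond. arXiv:2405.16351.

[6] Y. Xu, Q. Li. Forward-Euler time-discretization for Wasserstein gradient flows can be wrong. arXiv:2406.08209.

[7] C. Vauthier, A. Korba, Q. Mérigot. Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. arXiv:2502.06525.

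[8] A. Daniilidis, D. Drusvyatskiy. Pathological subgradient dynamics. arXiv:1910.13604.

[9] R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699.

[10] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France 111, 1983.

[11] L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. IEEE Trans. Pattern Anal. Mach. Intell. 4, 1982.

[12] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

## Appendix A. Proofs of the mathematical results

### A.1 The two lemmas

*Proof of Lemma 1.* The function $u$ is 1-Lipschitz and $u\le\psi$ on $Y$. Hence $u(x)-u(y)=|x-y|$ on the given pairs, so both $u$ and the coupling are optimal.

Fix such an $x$ and write $p=p(x)$. Inserting a minimizer for $x$ into (2) gives

$$u(x+z)\le u(x)-\langle p,z\rangle+o(|z|).$$

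If $y_z$ is a minimizer for $x+z$, convexity of the norm gives

$$u(x+z)\ge u(x)+\Big\langle\frac{x-y_z}{|x-y_z|},z\Big\rangle .$$

As $z\to0$, every limit point of $y_z$ is a minimizer for $x$, so this unit vector tends to $-p$. Thus $\nabla u(x)=-p$.

Any other potential also decreases at unit rate along almost every segment $[x,y]$. Its gradient at $x$, if it exists, is therefore $-p$. ∎

*Proof of Lemma 2.* Duality gives continuous functions $\varphi$ and

$$\psi_Q(y)=\max_{x'\in\operatorname{spt}\alpha}\ |x'-y|-\varphi(x')$$

such that $\varphi(x')+\psi_Q(y)=|x'-y|$ on $\operatorname{spt}\pi$. The formula bounds the oscillation of $\psi_Q$ by $\varepsilon$. For $\tilde y\in Q$,

$$\psi_Q(\tilde y)+|x-\tilde y|\ \ge\ |x'-\tilde y|+|\tilde y-x|-\varphi(x')\ \ge\ \eta-\varphi(x').$$

Both inequalities are equalities at $\tilde y=y$. Equality in the second forces $\tilde y\in[x,x']$, and $\tilde y\ne x$ because $|x'-\tilde y|<\eta$. ∎

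### A.2 Proof of Theorem 1

Set

$$\lambda=\lambda_0R^{-3},\qquad M=\lceil100\log_2(1/\lambda)\rceil,\qquad L_0=\lambda^{-27}.$$

All constants implicit in $O(\cdot)$ in this subsection are absolute, and $\lambda_0$ is a sufficiently small absolute constant. We need $d\ge3M+2$, which determines $C_0$.

#### The target

Work in the orthogonal sum $\mathbb Re_0\oplus\mathbb Re_1\oplus H_0\oplus H_1\oplus H_2$, where $e_0,e_1$ are unit vectors and each $H_k$ is a copy of $\mathbb R^M$. Any remaining coordinates are zero. With $f_0,\dots,f_{M-1}$ the standard basis of $\mathbb R^M$, put

$$K_0=\Big\{\sum_{j\ge1}\omega_j\lambda^j:\ \omega_j\in\{0,\dots,4\}\Big\},\qquad \Gamma=\Big\{\sum_{j\ge1}\epsilon_j2^{-j/2}f_{j\bmod M}:\ \epsilon_j\in\{0,1\}\Big\}.$$

Let $K=\{0\}\times K_0\times\Gamma^3\subset B(0,2)$, and let $\kappa$ be the law obtained by choosing all digits independently and uniformly. Set

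$$e=(e_0+e_1)/\sqrt2,\qquad Z=Le .$$

An *$m$-cell* is a subset of $K$ obtained by prescribing $\omega_1,\dots,\omega_m$ and, in all three copies of $\Gamma$, the binary digits with $2^{-j/2}\ge\lambda^m$.

**Lemma 3.** *Let $m\ge1$ and $t=\lambda^m$.*

*(i) Distinct $m$-cells are at distance at least $t/2$. Each has diameter $O(t)$, and width at most $5\lambda t$ in the direction $e_1$.*

*(ii) Suppose $0\le s<\tau\le1$ and $t\ge\lambda^{25}\tau$. Fix $k\in\{0,1,2\}$. There is a set of binary digits in $H_k$ whose reversal translates each $m$-cell $Q$ by a vector $w\in H_k$, depending on $Q$, such that*

$$0\le s^2-|w|^2\le2t^2,\qquad |\langle w,y-\tilde y\rangle|\le2t^2\quad(y,\tilde y\in Q).$$

*Proof.* In each coordinate, the first digit at which two points differ outweighs twice the sum of all later digits. This gives the separation in (i). Summing over the unprescribed digits gives the other two bounds.

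For (ii), reverse the digits indexed by the set $J$ of those $j$ such that $2^{-j}\ge t^2$ and the $j$th binary digit of $s^2$ is $1$. These digits are constant on each $m$-cell. Since $2^{-M}s^2<t^2$, the elements of $J$ are distinct modulo $M$. Thus $|w|^2=\sum_{j\in J}2^{-j}$, which gives the first estimate.

In the coordinate belonging to $j\in J$, the cell has width at most $2\cdot2^{-(j+M)/2}$. Hence

$$|\langle w,y-\tilde y\rangle|\le2\cdot2^{-M/2}s^2\le2t^2 .\qquad∎$$

#### The planned motion

Fix $(\tau_n)$. Define integers $i_n\ge2$ and scales $a_n=\lambda^{i_n}$ by

$$\lambda^3\tau_n<a_n\le\lambda^2\tau_n .$$

The sequence $i_n$ is non-decreasing. Since $\tau_{n+3}\ge\lambda\tau_n$, we have $i_{n+3}\le i_n+1$.

For $1\le k\le4$, let $S(i,k)\subset K$ be the set where $\omega_{i-1}=0$ and $\omega_i=k$. It has measure $1/25$. The sets $S(i,k)$ and $S(i',k')$ are disjoint if $k\ne k'$ and $|i-i'|\le1$. Writing $[n]=n\bmod2$, define

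$$E_n=S(i_n,\,3+[n]),\qquad T_n=S(i_{n+2},\,1+[n]).$$

Then $E_n,E_{n+1},T_n,T_{n+1}$ are pairwise disjoint. Moreover $E_{n+2}=T_n+2a_{n+2}e_1$ is disjoint from $T_n$.

At time $n$, the particles near $E_n$ will have just landed, and those near $T_n$ will be about to be thrown backwards. Define

$$t_n(y)=\begin{cases}a_n\lambda^{8}&y\in E_n,\\ a_n\lambda^{15}&y\in T_n,\\ a_n\lambda^{22}&\text{otherwise,}\end{cases}\qquad\qquad r_n(y)=\sqrt\lambda\;t_n(y).$$

Let $\mathcal Q_n$ be the partition of $K$ in which the piece containing $y$ is the $m$-cell with $\lambda^m=t_n(y)$. The number $r_n(y)$ will be the approximate distance from $y$ to its particle.

**Lemma 4.** *There are maps $\Phi_n:K\to K$, each a translation on every cell of $\mathcal Q_n$, with the following properties. Put*

$$D_n(y)=\Phi_n(y)-y-\tau_{n+1}\mathbf 1_{T_n}(y)\,e,\qquad v_n=D_n/|D_n| .$$

*(a) $\Phi_n$ restricts to measure-preserving bijections $K\setminus T_n\to K\setminus E_{n+1}$ and $T_n\to E_{n+2}$.*

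*(b) $|D_n|=\tau_n-r_n+O(\lambda t_n)$. If $y,\tilde y$ lie in one cell of $\mathcal Q_n$, then $\langle v_n(y),y-\tilde y\rangle=O(\lambda t_n(y))$.*

*(c) $v_n(y)\perp v_{n+1}(\Phi_ny)$ for $y\notin T_n$, and $v_n(y)\perp v_{n+2}(\Phi_ny)$ for $y\in T_n$.*

*(d) $v_n(y)\perp e_0$ for $y\in E_n$.*

*Proof.* First define the action on the digits $\omega_j$. The sets $E_{n+1}$ and $T_n$ each consist of five of the possible values of the triple $(\omega_{i_n-1},\omega_{i_n},\omega_{i_n+1})$. On $E_{n+1}$, apply any bijection between these two sets of triples. On $T_n$, translate by $2a_{n+2}e_1$. Elsewhere leave these digits unchanged.

This determines the component $b_n$ of $D_n$ in $\operatorname{span}(e_0,e_1)$. It vanishes outside $E_{n+1}\cup T_n$. On $E_{n+1}$ we have $|b_n|\le5\lambda\tau_n$. On $T_n$, since $a_{n+2}\le\lambda^2\tau_{n+1}$,

$$|b_n|=|2a_{n+2}e_1-\tau_{n+1}e|\le\tau_{n+1}-a_{n+2}\le\tau_n-r_n .$$

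Thus $|b_n|\le\tau_n-r_n$ everywhere.

Next reverse binary digits in $H_{n\bmod3}$, using Lemma 3(ii) with

$$\tau=\tau_n,\qquad t=t_n(y),\qquad s^2=(\tau_n-r_n(y))^2-|b_n(y)|^2 .$$

The set of reversed digits depends only on the $\omega_j$, so (a) holds. Lemma 3 gives (b), because $t_n/\tau_n\le\lambda^{10}$.

In (c), the two vectors use different spaces $H_k$, so it suffices to check that one of their $b$-components vanishes. If $y\notin T_n$ and $b_n(y)\ne0$, then $\Phi_ny\in T_n$. This set is disjoint from $E_{n+2}\cup T_{n+1}$, so $b_{n+1}(\Phi_ny)=0$. If $y\in T_n$, then $\Phi_ny\in E_{n+2}$, where $b_{n+2}=0$. Finally, (d) holds because $b_n=0$ on $E_n$. ∎

#### One step backwards

Define

$$B_n(y)=\big\{-\rho\,v_n(y)+\zeta:\ |\rho-r_n(y)|\le r_n(y)/10,\ \ |\zeta|\le\lambda^8t_n(y)\big\},$$

$$I_n=\big[(1-\lambda^{26})\tau_n,\ (1+\lambda^{26})\tau_n\big].$$

Every vector in $B_n(y)$ has length at most $1.2\,r_n(y)$.

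A *state at time $n$* is a pair $(\gamma_n,\eta_n)$ such that $\eta_n\in I_n$, and $\gamma_n$ is a measure on pairs $(x,y)$ with second marginal $\kappa$ and with $x-y\in B_n(y)$ on its support. The states at time $n$ form a nonempty compact set in the weak topology.

For $A\subset K$, write $\gamma_n[A]$ for the first marginal of the restriction of $\gamma_n$ to $\{y\in A\}$. Let

$$P_\eta(x')=x'+\eta\,\frac{x'-Z}{|x'-Z|},$$

so that a step of length $\eta$ from $P_\eta(x')$ towards $Z$ ends at $x'$. States at times $n$ and $n+1$ define the probability measure

$$\mu_n=\tfrac{25}{26}\Big(\gamma_n[K]+(P_{\eta_n})_\#\gamma_{n+1}[E_{n+1}]\Big). \tag{4}$$

The first term will be assigned to $K$, and the second to $Z$.

Suppose states at times $n+1$ and $n+2$ are given. For $Q\in\mathcal Q_n$, set

$$\alpha_Q=\begin{cases}\gamma_{n+1}[\Phi_nQ]&Q\not\subset T_n,\\ (P_{\eta_{n+1}})_\#\gamma_{n+2}[\Phi_nQ]&Q\subset T_n.\end{cases}$$

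By Lemma 4(a), $\alpha_Q$ has mass $\kappa(Q)$ and

$$\mu_{n+1}=\tfrac{25}{26}\Big(\sum_Q\alpha_Q+\gamma_{n+1}[E_{n+1}]\Big). \tag{5}$$

Choose a distance-maximizing coupling $\pi_Q$ of $\alpha_Q$ and $\kappa|_Q$. For $\eta_n\in I_n$, define

$$\gamma_n=\sum_Q\big((x',y)\mapsto(X_{\eta_n}(x',y),y)\big)_\#\pi_Q . \tag{6}$$

**Lemma 5.** *The pair $(\gamma_n,\eta_n)$ is a state. Moreover, for $x'\in\operatorname{spt}\alpha_Q$ and $y\in Q$,*

$$\eta_n-|x'-y|=r_n(y)+O(\lambda t_n(y)). \tag{7}$$

*Proof.* Write $a=a_n$, and let $t,r,D,v$ be the constant values of $t_n,r_n,D_n,v_n$ on $Q$. Every $x'\in\operatorname{spt}\alpha_Q$ has the form $x'=\tilde y+D+\xi$ with $\tilde y\in Q$. We estimate $\xi$ in two cases.

If $Q\not\subset T_n$, then $\xi\in B_{n+1}(\Phi_n\tilde y)$ and $\Phi_n\tilde y\notin E_{n+1}$. Lemma 4(c) gives

$$|\xi|\le a\lambda^{15},\qquad |\langle\xi,v\rangle|\le a\lambda^{23}\le\lambda t .$$

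If $Q\subset T_n$, then $t=a\lambda^{15}$. On $B(0,3)$ we have

$$P_{\eta_{n+1}}(x)=x-\tau_{n+1}e+O(a\lambda^{23}),$$

because $\eta_{n+1}\in I_{n+1}$ and $L\ge\lambda^{-27}$. Thus $\xi$ is within $O(a\lambda^{23})$ of $B_{n+2}(\Phi_n\tilde y)$. Lemma 4(c) now gives

$$|\xi|=O(a\lambda^8),\qquad \langle\xi,v\rangle=O(a\lambda^{16})=O(\lambda t).$$

Put $z=\tilde y-y+\xi$, so that $x'-y=D+z$. In both cases, Lemmas 3(i) and 4(b) yield

$$|z|=O(\lambda^{10}\tau_n),\qquad \langle z,v\rangle=O(\lambda t),\qquad |z|^2/\tau_n=O(\lambda t).$$

Consequently

$$|x'-y|=|D|+\langle z,v\rangle+O(|z|^2/\tau_n)=\tau_n-r+O(\lambda t).$$

Since $|\eta_n-\tau_n|\le a\lambda^{23}\le\lambda t$, this proves (7). It also follows that

$$X_{\eta_n}(x',y)-y=-\big(r+O(\lambda t)\big)\big(v+O(\lambda^{10})\big).$$

This vector belongs to $B_n(y)$, since $\lambda t=\sqrt\lambda\,r$. ∎

#### The critic

**Lemma 6.** *If $\gamma_n$ is given by (6), then $\mu_{n+1}$ is the unique TTC step of size $\eta_n$ from $\mu_n$.*

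*Proof.* Let $h(y)=|y-Z|$. On $B(0,4)$ we have $\nabla h=-e+O(1/L)$. Since $K\perp e_0$, the function $h$ is $\frac34$-Lipschitz on $K$. By Lemma 3(i), its oscillation on a cell of $\mathcal Q_n$ is $O(\lambda t_n)$.

By (7), Lemma 2 applies to each $\pi_Q$, and $\psi_Q$ also has oscillation $O(\lambda t_n)$. Adding a constant to each $\psi_Q$ therefore gives a continuous function $\psi$ on $K$ satisfying

$$h-4r_n\le\psi\le h-3r_n . \tag{8}$$

Set $\psi(Z)=0$. We identify the minimizers in (2) for the two terms of (4).

*Particles assigned to $K$.* Let $(x',y)\in\operatorname{spt}\pi_Q$, $x=X_{\eta_n}(x',y)$ and $r=r_n(y)$. Then

$$\psi(y)+|x-y|\le h(y)-1.8r,\qquad\text{whereas}\qquad |x-Z|\ge h(y)-1.2r .$$

Hence $Z$ is not a minimizer.

If $\tilde y\in K\setminus Q$, then $y$ lies outside the cell of $\tilde y$. Thus $|y-\tilde y|\ge t_n(\tilde y)/2\ge16r_n(\tilde y)$, and

$$\psi(\tilde y)+|x-\tilde y|\ \ge\ h(y)+\tfrac14|y-\tilde y|-4r_n(\tilde y)-1.2r\ \ge\ h(y)-1.2r .$$

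All minimizers therefore lie in $Q$. By Lemma 2, $y$ is one of them, and they all lie on $(x,x']$.

*Particles assigned to $Z$.* Let $x=P_{\eta_n}(x')$, where $x'-y\in B_{n+1}(y)$ and $y\in E_{n+1}$. Write $t'=t_{n+1}(y)$ and $r'=r_{n+1}(y)$. Fix $\tilde y\in K$ and put $s=|\tilde y-x'|$.

If $\tilde y$ is in the same cell of $\mathcal Q_{n+1}$ as $y$, Lemma 4(b) gives

$$s\ge\langle\tilde y-x',v_{n+1}(y)\rangle\ge0.9r'-O(\lambda t')\ge r'/2 .$$

Otherwise $s\ge t'/2-1.2r'\ge r'/2$. Also, $E_{n+1}$ is a union of $i_{n+1}$-cells, so $s\ge a_{n+1}/4$ when $\tilde y\notin E_{n+1}$. Since $a_{n+1}\ge\lambda a_n$, we obtain $s\ge s_0$, where

$$s_0=\begin{cases}\frac12a_n\lambda^{19/2}&\tilde y\in E_{n+1},\\[2pt] \frac14a_n\lambda&\tilde y\notin E_{n+1}.\end{cases}$$

By Lemma 4(d), $|\langle\tilde y-x',e_0\rangle|\le\lambda^8t'=O(\lambda^7s)$. The line through $x$, $x'$ and $Z$ has unit direction $p=e+O(1/L)$. Therefore $|\langle\tilde y-x',p\rangle|\le\frac34s$, and the distance from $\tilde y$ to this line is at least $s/2$. It follows that

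$$|x-\tilde y|+h(\tilde y)-|x-Z|\ \ge\ |x-\tilde y|-\langle\tilde y-x,p\rangle\ \ge\ \frac{s^2}{8(\eta_n+s)}\ \ge\ \frac{\lambda^3s_0^2}{24a_n}.$$

For $\tilde y\in E_{n+1}$, the last expression equals $a_n\lambda^{22}/96$, while $r_n(\tilde y)=a_n\lambda^{45/2}$. For other $\tilde y$ it equals $a_n\lambda^5/384$, while $r_n(\tilde y)\le a_n\lambda^{17/2}$. In both cases it exceeds $4r_n(\tilde y)$. By (8), $Z$ is the unique minimizer.

Lemma 1 now applies. In both cases the TTC step sends $x$ to $x'$, so it sends (4) to (5). ∎

#### The infinite run

Any measure of the form (4) is supported within $2\tau_n$ of $K$, and hence in $B(0,4)$.

We next bound $W_1(\mu_n,\kappa)$. The first term of (4) is transported to $\frac{25}{26}\kappa$ by moving points at most $\lambda^{10}\tau_n$. The second term has mass $1/26$. Moving its points at most $2\tau_n$ gives $\frac{25}{26}\kappa|_{E_{n+1}}$, and resampling two digits then gives $\frac1{26}\kappa$ with a further displacement of at most $5\lambda\tau_n$. Thus $W_1(\mu_n,\kappa)\le\tau_n$. Since $W_1(\kappa,\nu)=\frac1{26}\int h\,d\kappa$, we get

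$$|W_1(\mu_n,\nu)-L/26|\le2 . \tag{9}$$

We can choose $\eta_n$ in (6) to obey either rule in (3). For the first rule, take $\eta_n=\tau_n$. For the second, note that the couplings $\pi_Q$ do not depend on $\eta_n$. Hence $\eta_n\mapsto\theta_nW_1(\mu_n,\nu)$ is continuous. By (9) and $52/L\le\lambda^{26}$, it maps $I_n$ into itself, so it has a fixed point.

Call a sequence of states *consistent at $n$* if (6) holds for some choice of maximizing couplings and $\eta_n$ obeys the chosen rule. This condition is closed. Indeed, cells are both open and closed in $K$, so $\alpha_Q$ depends continuously on the later states. Limits of maximizing couplings are maximizing, and $X_\eta$ is continuous on the relevant sets.

Starting from arbitrary states at times $N+1$ and $N+2$ and working backwards gives a sequence consistent at $0,\dots,N$. By compactness of the product of the state spaces, some sequence is consistent at every $n$. Lemma 6 shows that its measures (4) form the unique run from $\mu_0$. The required estimates were proved above. ∎

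### A.3 Proof of Theorem 2

Assume $\varepsilon\le1/50$. By compactness and continuity, there is $a>0$ such that $a\le F_n\le1$ for $n<N$ whenever all the distances $W_1(\mu_k,\nu)$, $k\le n$, belong to $[1/7,1/5]$.

We construct one target and one critic which work for every step vector $\eta\in[a,1]^N$. We then find a vector which agrees with the rule.

#### The target and the critic

Work in $\mathbb R^2\times\mathbb C^2$. Let $c:\mathbb R/12\mathbb Z\to\mathbb R^2$ parametrize by arclength the triangle with vertices $(-2,0)$, $(1,0)$ and $(1,4)$, with $c(s)=(s,0)$ for $-2\le s\le1$.

Choose $\delta$ with $1/\delta\in\mathbb N$ and $4^{N+1}\delta<\min(a,\varepsilon)$. Let $\Sigma$ be the set of *stations* $s\in(\mathbb Z+\frac12)\delta$ modulo $12$. Call a station *free* if $-2<s<0$, and *bound* otherwise. Put $b(s)=0$ at free stations and $b(s)=c(s)$ at bound stations.

Let $G\subset\mathbb C^2$ be the group of pairs of $q$th roots of unity, where $q$ will be large. Define $\nu$ as the law of $(b(s),g)$ for uniform $(s,g)\in\Sigma\times G$. Implicit constants below may depend on $N$ and $\delta$, but not on $q$ or $\eta$.

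No bound station lies on $[-3,0]\times\{0\}$. By the strict triangle inequality, there is $\sigma\in(0,1)$ such that

$$(1-\sigma)|c(s)|+|c(s)-p|\ge|p|+\sigma \tag{10}$$

for all bound $s$ and all $p\in[-3,0]\times\{0\}$. Define $u$ by (2), with $\psi(b,g)=(1-\sigma)|b|$.

We need one property of $G$. For any $g'\in G$ and $w\in[0,1]$, there is $g\in G$ with

$$0\le w^2-|g-g'|^2=O(q^{-3/2}). \tag{11}$$

To see this, use the longest chord of length at most $w$ in the first polygon. Chord lengths have gaps at most $2\pi/q$, so this leaves a squared length $w_1^2=O(1/q)$. Repeating in the second polygon leaves $O(w_1/q)$.

#### Trajectories for a given step vector

Choose integers $k_n\ge0$ such that

$$\Delta_n:=\eta_n-k_n\delta\in\big[4^{N-n}\delta,\ 2\cdot4^{N-n}\delta\big)\qquad(0\le n<N).$$

Then $\Delta_n\ge\delta+\sum_{m>n}\Delta_m$ and $\sum_m\Delta_m<\varepsilon$.

For each $s_0\in\Sigma$, set $s_{n+1}=s_n+k_n\delta$ modulo $12$. Define planar positions backwards, starting from $p_N=c(s_N)$:

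$$p_n=\begin{cases}c(s_n)&s_n\text{ bound},\\ p_{n+1}-(\eta_n,0)&s_n\text{ free}.\end{cases}$$

By induction, at a free station $p_n=(s_n-l_n,0)$ with $0\le l_n\le\sum_{m\ge n}\Delta_m$. At a bound station with $n<N$, it follows that

$$|p_n-p_{n+1}|\le k_n\delta+\sum_{m>n}\Delta_m\le\eta_n-\delta . \tag{12}$$

We now construct $g_n\in G$, atoms $y_n=(b(s_n),g_n)$, and points

$$x_n=(p_n,g_n)+O(q^{-3/2}),\qquad x_n\ne y_n,$$

such that a step of length $\eta_n$ from $x_n$ towards $y_n$ ends at $x_{n+1}$. Choose $g_N$ arbitrarily, and take $x_N$ at distance $q^{-3/2}$ from $(p_N,g_N)$.

If $s_n$ is bound, then for large $q$, (11) and (12) let us choose $g_n$ such that

$$0<\eta_n-|x_{n+1}-y_n|=O(q^{-3/2}).$$

Explicitly, apply (11) to place $y_n$ at distance just below $\eta_n-|x_{n+1}-(p_{n+1},g_{n+1})|-q^{-3/2}$ from $(p_{n+1},g_{n+1})$. Then set $x_n=X_{\eta_n}(x_{n+1},y_n)$.

If $s_n$ is free, put $g_n=g_{n+1}$ and

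$$x_n=x_{n+1}\pm\eta_n\frac{x_{n+1}-y_n}{|x_{n+1}-y_n|}.$$

Take the plus sign if $s_{n+1}$ is free. Take the minus sign otherwise; in that case $0<s_{n+1}<\eta_n-\delta$, so the step overshoots $y_n$. Since $|p_{n+1}|\ge\delta/2$, the error in position grows by only a bounded factor. This completes the construction.

For large $q$, the atom $y_n$ is the unique minimizer in (2) at $x_n$. At a bound station, this holds because $\psi$ is $(1-\sigma)$-Lipschitz, distinct atoms are at least $1/q$ apart, and $|x_n-y_n|=O(q^{-3/2})$. At a free station, (10) excludes all bound atoms, and $(0,g_n)$ is the nearest of the remaining atoms.

Take these trajectories for all $s_0\in\Sigma$, together with all their rotations by $G$, with equal weights. The rotations preserve $\nu$ and $u$. At each time, the labels $(s_n,g_n)$ run through $\Sigma\times G$ exactly once, so the assigned atoms have law $\nu$. Lemma 1 shows that the trajectories form a run of TTC.

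Free stations make up one sixth of $\Sigma$, and the mean of $|s|$ over them is $1$. Hence, for large $q$, the transport cost at each time differs from $1/6$ by at most $\varepsilon/6+O(q^{-3/2})<\varepsilon/2$.

#### Smoothing and closing the loop

The set where a given atom $y$ is the unique minimizer and $x\ne y$ is open. On this set the step depends continuously on both $x$ and its length.

We may therefore replace each initial point by a sufficiently narrow smooth bump. The resulting source follows the same assignments for all step vectors in a neighbourhood of $\eta$. For those vectors, its iterates stay in $\Omega$ and their costs stay within $\varepsilon$ of $1/6$.

Cover $[a,1]^N$ by finitely many such neighbourhoods, with sources $\mu^{(j)}$, and take a subordinate partition of unity $(\chi_j)$. Put

$$\mu^\eta_0=\sum_j\chi_j(\eta)\,\mu^{(j)} .$$

All components have the same target and critic. Lemma 1 therefore applies to the mixture at each time. Its iterates $\mu_n^\eta$ under the steps $\eta$ are the corresponding mixtures, depend continuously on $\eta$, and satisfy $|W_1(\mu_n^\eta,\nu)-1/6|\le\varepsilon$.

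Consequently

$$\eta\longmapsto\big(F_n(\mu_0^\eta,\dots,\mu_n^\eta,\nu)\big)_{0\le n<N}$$

is a continuous map from $[a,1]^N$ into itself. By Brouwer's theorem it has a fixed point $\eta^*$. The smooth source $\mu_0^{\eta^*}$ has the required properties. ∎

### A.4 Proof of Corollary 1

Choose probability weights $m_j$ proportional to $\exp(-j^2)$, $j\ge1$. Choose $N_1<N_2<\cdots$ such that $\varepsilon_n\le m_{j+1}/7$ for $n>N_j$.

Take the pair from Theorem 2 for the given schedule, with horizon $N_j$ and tolerance $1/50$. Translate it by $30j$ along a fixed axis and give it weight $m_j$. Summing over $j$ gives a smooth source and a discrete target, both with Gaussian tails.

Let $B_j$ be the ball of radius $6$ about the $j$th centre. Suppose the $j$th component of $\mu_n$ lies in $B_j$ for every $j$. Normalize a potential for each component to vanish at its centre, so that it is bounded by $6$ on $B_j$. The balls are at least $18$ apart, so these potentials combine into a 1-Lipschitz function.

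By duality, $W_1(\mu_n,\nu)$ is then the weighted sum of the component distances. Every potential for the whole pair must be a potential for each component, so each component takes its own TTC step. A point of $B_j$ which moves at most $1$ towards a point of the concentric ball of radius $5$ remains in $B_j$. The decomposition thus persists for all $n$.

Runs exist because densities are preserved here. Almost every point moves towards one of countably many atoms, by a map which is a local diffeomorphism away from that atom and one sphere.

Finally, if $N_j<n\le N_{j+1}$, the component $j+1$ is still within its horizon. Hence

$$W_1(\mu_n,\nu)\ge m_{j+1}/7\ge\varepsilon_n .\qquad∎$$
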